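\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\DeclareMathOperator{\gn}{gn}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\ZY}{ZY}

\begin{document}

\title{Guessing Games on Undirected Graphs:\\ Two Counterexamples without a Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baber, Christofides, Dang, Riis and Vaughan showed that the asymptotic guessing number of an undirected graph can be smaller than its Shannon bound, and that it can be larger than its fractional clique cover bound. Their proof of the first statement depends on linear programs too large to check by hand.

We give short proofs of both statements, with no computer calculation. For the first we construct a new graph on $21$ vertices, with Shannon bound $17$ and asymptotic guessing number at most $17-1/15$. The proof uses one matroid of rank four and one application of the Zhang--Yeung inequality. For the second we keep their graph on $13$ vertices and determine its guessing number from an orthogonal representation.
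\end{abstract}

\section{Introduction}

Three players each roll a die, and each is shown the two dice of the others. They win if all three name their own number. Blind guessing succeeds with probability $1/216$, but if everybody assumes that the total is a multiple of six, they succeed with probability $1/6$. In a general guessing game a graph prescribes who sees whom, and the guessing number of the graph measures how much such an agreement can gain. Riis \cite{Riis} introduced these games as a model for network coding.

The guessing number of an undirected graph has a standard lower bound, coming from fractional clique covers, and a standard upper bound, coming from Shannon's information inequalities. The two main results of Baber, Christofides, Dang, Riis and Vaughan \cite{BCDRV} are that neither bound is always attained. The purpose of this paper is to prove both results simply.

For the Shannon bound, the example in \cite{BCDRV} is a graph $R^-$ on $10$ vertices, and the proof consists of machine-verified solutions of linear programs in $2^{10}$ variables. G\"urp{\i}nar \cite{Gur} later improved the upper bound for $R^-$, again by computer. We know of no earlier proof by hand for any undirected graph. Such proofs do exist when visibility need not be mutual. Dougherty, Freiling and Zeger \cite{DFZ} combined the V\'amos matroid with the inequality of Zhang and Yeung \cite{ZY} to show that Shannon's inequalities do not determine the capacity of a network. In index coding, Blasiak, Kleinberg and Lubetzky \cite{BKL} derived separations from matroids, and Sun and Jafar \cite{SJ} found an instance with $11$ messages that requires a non-Shannon inequality. We borrow the idea of playing the V\'amos matroid against the Zhang--Yeung inequality. Our contribution is an undirected graph for which this works.

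For the clique cover bound, the strategy given in \cite{BCDRV} for a graph $R_c$ can already be checked by hand, and Cameron, Dang and Riis \cite{CDR} have given triangle-free examples. Our gain here is more modest. We replace the player-by-player verification for $R_c$ with a few inner products, and the computed upper bound with an independent set.

We do not recover the numerical bounds for $R^-$, the consequence drawn from them that the Zhang--Yeung bound is not sharp either, or the results of \cite{BCDRV} on other relatives of this graph.

Section~\ref{Sec:Def} fixes the notation. Sections~\ref{Sec:Lower} and~\ref{Sec:Upper} describe the two bounds, and Section~\ref{Sec:Main} gives the two counterexamples. Section~\ref{Sec:Open} lists two remaining questions.

\section{Definitions}\label{Sec:Def}

All graphs are finite, simple and undirected. For a vertex $v$ of a graph $G$ with vertex set $V$, let $\Gamma(v)$ be its set of neighbours, and let
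\[
N(v)=V\setminus(\Gamma(v)\cup\{v\})
\]
be its set of \emph{non-neighbours}. We write unions by juxtaposition, so $XYv$ means $X\cup Y\cup\{v\}$.

In the \emph{guessing game} $(G,s)$, where $s\geq2$, each vertex is assigned a value from an alphabet of size $s$. A \emph{strategy} specifies for each vertex $v$ a guess, which is a function of the values on $\Gamma(v)$. An assignment is \emph{winning} if every vertex guesses its own value. The \emph{guessing number} $\gn(G,s)$ is the logarithm, to base $s$, of the largest number of winning assignments that a strategy can have. The \emph{asymptotic guessing number} is $\gn(G)=\lim_{s\to\infty}\gn(G,s)$; this limit exists \cite{CM}.

\section{Lower bounds from clique covers}\label{Sec:Lower}

A \emph{fractional clique cover} gives non-negative weights to the cliques of $G$ so that the cliques through any vertex have total weight at least $1$. The least possible sum of all the weights is denoted by $\kappa_f(G)$. Christofides and Markstr\"om proved that $\gn(G)\geq|V|-\kappa_f(G)$ and proposed the following.

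\begin{conjecture}[\cite{CM}]\label{Conj:Lower}
Every undirected graph $G$ satisfies $\gn(G)=|V|-\kappa_f(G)$.
\end{conjecture}

\section{Upper bounds from entropy}\label{Sec:Upper}

Call a real function $h$ on the subsets of $V$ a \emph{rank function} if
\[
h(\emptyset)=0,\qquad 0\leq h(Xv)-h(X)\leq1,\qquad h(X)+h(Y)\geq h(X\cap Y)+h(X\cup Y)
\]
for all $X,Y\subseteq V$ and $v\in V$. The last condition is \emph{submodularity}. It implies that the increment $h(Xv)-h(X)$ cannot grow when $X$ is enlarged. A rank function is \emph{feasible} for $G$ if
\begin{equation}\label{Eq:Feasible}
h(Yv)=h(Y)\qquad\text{whenever }\Gamma(v)\subseteq Y.
\end{equation}
The \emph{Shannon bound} $\Sh(G)$ is the maximum of $h(V)$ over all feasible $h$. This is the linear program of \cite{BCDRV}, since Shannon's inequalities amount to monotonicity and submodularity.

Some non-Shannon inequality is unavoidable in what follows. We use only the first one discovered.

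\begin{theorem}[Zhang and Yeung \cite{ZY}]
Let $h(X)$ be the joint entropy of the subfamily indexed by $X\subseteq V$ of a family of random variables with finite ranges. Then for all $W,X,Y,Z\subseteq V$,
\begin{multline}\label{Eq:ZY}
3h(WX)+3h(WY)+3h(XY)+h(WZ)+h(XZ)\\
\geq 2h(W)+2h(X)+h(Y)+h(YZ)+4h(WXY)+h(WXZ).
\end{multline}
\end{theorem}

The \emph{Zhang--Yeung bound} $\ZY(G)$ is the maximum of $h(V)$ over the feasible $h$ that satisfy all instances of \eqref{Eq:ZY}. Pick a winning assignment of an optimal strategy for $(G,s)$ uniformly at random, and let $h(X)$ be the entropy, to base $s$, of its restriction to $X$. Each value is determined by the neighbouring ones, so $h$ is feasible, and $h(V)=\gn(G,s)$. Therefore
\[
\gn(G)\leq\ZY(G)\leq\Sh(G).
\]

It is easier to work with the \emph{dual} of $h$, defined as for matroids by
\[
h^*(X)=|X|+h(V\setminus X)-h(V).
\]

\begin{lemma}\label{Lem:Dual}
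Let $h$ be a rank function and $g=h^*$. Then $g$ is a rank function, $g^*=h$, and $g(V)=|V|-h(V)$. The function $h$ is feasible if and only if
\begin{equation}\label{Eq:Step}
g(Xv)=g(X)+1\qquad\text{whenever }X\subseteq N(v).
\end{equation}
If $h$ satisfies \eqref{Eq:ZY}, then for all pairwise disjoint $A,B,C,D\subseteq V$,
\begin{multline}\label{Eq:DualZY}
3g(AB)+3g(BD)+3g(BC)+g(AD)+g(AC)\\
\geq 2g(ABD)+2g(ABC)+g(BCD)+g(CD)+4g(B)+g(A).
\end{multline}
\end{lemma}

\begin{proof}
Substitution gives $g(\emptyset)=0$, $g(V)=|V|-h(V)$, $g^*=h$ and the submodularity of $g$. If $X$, $Y$ and $\{v\}$ partition $V$, then
\[
g(Xv)-g(X)=1-\bigl(h(Yv)-h(Y)\bigr),
\]
and $X\subseteq N(v)$ exactly when $\Gamma(v)\subseteq Y$. So $g$ is a rank function, and \eqref{Eq:Feasible} is equivalent to \eqref{Eq:Step}.

For the last statement put $U=V\setminus ABCD$. Apply \eqref{Eq:ZY} to $(W,X,Y,Z)=(UC,UD,UA,UB)$, and rewrite each term using $h(V\setminus S)=g(S)-|S|+h(V)$. This gives \eqref{Eq:DualZY}, term by term, with $11h(V)-5|A|-9|B|-4|C|-4|D|$ added to both sides.
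\end{proof}

The following statement was formulated, and then refuted, in \cite{BCDRV}.

\begin{conjecture}\label{Conj:Upper}
Every undirected graph $G$ satisfies $\gn(G)=\Sh(G)$.
\end{conjecture}

\section{Main results}\label{Sec:Main}

We first define a graph $J$ on $21$ vertices. Eight of the vertices form four disjoint pairs $A,B,E_1,E_2$, and the other thirteen are
\[
x,\quad p_1,p_2,\quad q_1,q_2,\quad c_1,c_2,c_3,\quad d_1,d_2,d_3,\quad m_1,m_2.
\]
We single out six triples, called \emph{lines}, and attach to each a pair, called its \emph{spine}:
\[
\begin{array}{c|c@{\qquad\qquad}c|c}
\text{line}&\text{spine}&\text{line}&\text{spine}\\ \hline
\{x,p_1,q_1\}&A&\{x,p_2,q_2\}&B\\
C=\{c_1,c_2,c_3\}&P=\{p_1,p_2\}&D=\{d_1,d_2,d_3\}&Q=\{q_1,q_2\}\\
\{c_1,d_1,m_1\}&E_1&\{c_2,d_2,m_2\}&E_2
\end{array}
\]
The non-edges of $J$ are as follows.
\begin{itemize}
\item The two vertices of each spine are non-adjacent to each other and to the three vertices of its line.
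\item The sets $\{c_1,d_1\}$, $\{c_2,d_2\}$ and $K=\{c_3,d_3,m_1,m_2\}$ are independent.
\end{itemize}
All other pairs are edges. Thus if $v$ belongs to one of the spines $A,B,E_1,E_2$, then $N(v)$ consists of the corresponding line and the other vertex of the spine. The remaining sets $N(v)$ are
\begin{equation}\label{Eq:First}
N(x)=AB,\quad N(p_1)=ACp_2,\quad N(p_2)=BCp_1,\quad N(q_1)=ADq_2,\quad N(q_2)=BDq_1
\end{equation}
and, with $i\in\{1,2\}$,
\begin{equation}\label{Eq:Second}
\begin{gathered}
N(c_i)=PE_id_i,\qquad N(d_i)=QE_ic_i,\qquad N(m_i)=E_i\cup(K\setminus\{m_i\}),\\
N(c_3)=P\cup(K\setminus\{c_3\}),\qquad N(d_3)=Q\cup(K\setminus\{d_3\}).
\end{gathered}
\end{equation}

\begin{theorem}\label{Thm:J}
The graph $J$ satisfies
\[
\gn(J)\leq\ZY(J)\leq17-\tfrac1{15}\qquad\text{and}\qquad\Sh(J)=17.
\]
Hence Conjecture~\ref{Conj:Upper} is false.
\end{theorem}

The picture behind the proof is this. If $h(V)=17$, the dual function has total rank $4$, so the vertices resemble points in projective $3$-space. By \eqref{Eq:First}, any two of $A,B,C,D$ are coplanar, except possibly $C$ and $D$. These two are skew, because their span contains $m_1$ and $m_2$, and hence $K$. This is the V\'amos configuration, which submodularity allows and \eqref{Eq:DualZY} forbids. Forcing $C$ and $D$ apart indirectly, through $m_1$ and $m_2$, keeps the overlaps between the sets $N(v)$ small. As a result, all of them can be planes of one matroid.

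\begin{proof}[Proof of the upper bounds in Theorem~\ref{Thm:J}]
Let $h$ be feasible, let $g=h^*$, and write $h(V)=17-\varepsilon$, so that $g(V)=4+\varepsilon$. Adding one vertex at a time in \eqref{Eq:Step} gives
\[
g(I)=|I|,\qquad g(N(v))\leq3+\varepsilon,\qquad g(L)\leq2+\varepsilon
\]
for every independent set $I$, vertex $v$ and line $L$. (For the last bound, add the two vertices of the spine to $L$.) Since $g(K)=4$, we have $\varepsilon\geq0$, and so $\Sh(J)\leq17$.

For $i=1,2$, adding $m_i$ to the independent set $\{c_i,d_i\}$ produces a line, and so raises $g$ by at most $\varepsilon$. By submodularity, adding both $m_1$ and $m_2$ to $CD$ raises $g$ by at most $2\varepsilon$. The resulting set contains $K$, so
\begin{equation}\label{Eq:CD}
g(BCD)\geq g(CD)\geq4-2\varepsilon,\qquad g(AC)+g(AD)\geq g(A)+g(ACD)\geq6-2\varepsilon.
\end{equation}
Next apply submodularity to $ABC$ and $N(p_1)=ACp_2$. As $BC\subseteq N(p_2)$, we obtain
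\[
g(ABC)+3+\varepsilon\geq g(AC)+g(ABCp_2)\geq g(AC)+g(BC)+1.
\]
The same argument applies to $D,q_1,q_2$ in place of $C,p_1,p_2$. Thus
\begin{equation}\label{Eq:ABC}
g(ABC)\geq g(AC)+g(BC)-2-\varepsilon,\qquad g(ABD)\geq g(AD)+g(BD)-2-\varepsilon.
\end{equation}

Now suppose that $h$ also satisfies \eqref{Eq:ZY}. Substituting \eqref{Eq:CD}, \eqref{Eq:ABC} and $g(A)=g(B)=2$ into \eqref{Eq:DualZY} gives
\[
3g(AB)+g(BC)+g(BD)\geq10-8\varepsilon+g(AC)+g(AD)\geq16-10\varepsilon.
\]
By \eqref{Eq:First}, the left side is at most $5(3+\varepsilon)$. Hence $\varepsilon\geq1/15$.
\end{proof}

It remains to find a feasible function of value $17$. Call a set a \emph{plane} if it is one of the sets $N(v)$ or the union of two distinct intersecting lines.

\begin{lemma}\label{Lem:Planes}
\leavevmode
\begin{enumerate}[(i)]
\item A line that is not contained in a given plane meets it in at most one vertex.
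\item Two distinct planes meet in a line or in at most two vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Two lines share at most one vertex, and no three lines meet pairwise. This proves (i) for a union of two lines. For the sets $N(v)$, part (i) is read off from their description above; note that the vertices of $A,B,E_1,E_2$ lie on no line. The same description shows that $N(v)$ contains a line only when $v$ is in its spine.

For (ii), first let one of the planes be a union $L\cup L'$ of two lines. No other plane contains both of them. By (i), another plane therefore meets $L\cup L'$ in $L$, in $L'$, or in at most two vertices.

Next let one of the planes be $N(v)=Lv'$, where $\{v,v'\}$ is one of $A,B,E_1,E_2$ and $L$ is its line. No other plane contains both $L$ and $v'$, so (i) again gives the claim.

This leaves the planes in \eqref{Eq:First} and \eqref{Eq:Second}. Two planes from \eqref{Eq:First} meet in $A$, $B$, $C$, $D$ or not at all. Two planes from \eqref{Eq:Second} meet in a spine, in two vertices of $K$, or not at all. Finally, a plane from \eqref{Eq:Second} avoids $AB$ and has at most one vertex in each of $C$ and $D$, so it shares at most two vertices with a plane from \eqref{Eq:First}.
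\end{proof}

We now turn the lines and planes into a matroid. The formula used is the familiar one that recovers a matroid from its cyclic flats (see \cite{BdM}), and we verify directly what we need.

\begin{proof}[Proof that $\Sh(J)\geq17$]
Call $\emptyset$, the lines, the planes and $V$ the \emph{basic} sets, and give them the values $\rho=0,2,3,4$ respectively. Define
\[
g(X)=\min\{\rho(S)+|X\setminus S| : S\text{ is basic}\}.
\]
Then $g(\emptyset)=0$, adding a vertex raises $g$ by $0$ or $1$, and $g(S)\leq\rho(S)$ for basic $S$. Any two basic sets satisfy
\begin{equation}\label{Eq:Basic}
g(S\cap T)+g(S\cup T)\leq\rho(S)+\rho(T).
\end{equation}
This is clear if one contains the other. Otherwise, by Lemma~\ref{Lem:Planes}, the left side is at most $0+4$ for two disjoint lines, $1+3$ for two intersecting lines, $1+4$ for a line and a plane, and $2+4$ for two planes.

Given any $X$ and $Y$, choose basic sets $S$ and $T$ attaining the minima that define $g(X)$ and $g(Y)$. Then
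\begin{align*}
g(X\cap Y)+g(X\cup Y)&\leq g(S\cap T)+|(X\cap Y)\setminus(S\cap T)|+g(S\cup T)+|(X\cup Y)\setminus(S\cup T)|\\
&\leq\rho(S)+\rho(T)+|X\setminus S|+|Y\setminus T|=g(X)+g(Y),
\end{align*}
where the second step uses \eqref{Eq:Basic} and compares the cardinalities vertex by vertex. So $g$ is a rank function.

Each $N(v)$ is a plane with at least four vertices. Hence $N(v)\cup\{v\}$ has at least five vertices and, by Lemma~\ref{Lem:Planes}(ii), lies in no plane. It follows that $g(N(v)\cup\{v\})=4=g(V)$, whereas $g(N(v))\leq3$. Thus \eqref{Eq:Step} holds for $X=N(v)$, and by submodularity for every $X\subseteq N(v)$. By Lemma~\ref{Lem:Dual}, the function $h=g^*$ is feasible, and $h(V)=21-4=17$. This completes the proof of Theorem~\ref{Thm:J}.
\end{proof}

We turn to Conjecture~\ref{Conj:Lower}. The graph $R_c$ has $13$ vertices, namely $o$ and $u_i,v_i,w_i,w_i'$ for $i=1,2,3$. The sets
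\[
\{u_1,u_2,u_3\},\qquad\{v_1,v_2,v_3\},\qquad I_i=\{u_i,v_i,w_i,w_i'\}\quad(i=1,2,3)
\]
are independent, $o$ is non-adjacent to every $w_i$ and $w_i'$, and all other pairs are edges. In the labelling of \cite{BCDRV}, the vertices $o,u_1,u_2,u_3,v_1,v_2,v_3,w_1,w_2,w_3$ are $1,2,4,6,5,7,3,8,9,10$. Our strategy comes from an orthogonal representation over a finite field, a standard device for which see Peeters \cite{Pee}.

\begin{theorem}[\cite{BCDRV}]\label{Thm:Rc}
The graph $R_c$ satisfies $\gn(R_c)=9$ and $13-\kappa_f(R_c)=26/3$. Hence Conjecture~\ref{Conj:Lower} is false.
\end{theorem}

\begin{proof}
A clique avoiding $o$ meets each $I_i$ at most once. A clique through $o$ contains, besides $o$, at most one $u_i$ and at most one $v_j$. So cliques have at most three vertices, and $\kappa_f(R_c)\geq13/3$. Every vertex lies in exactly six triangles, so weight $1/6$ on each triangle gives equality.

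Since $I_1$ is independent, a winning assignment is determined by its nine values outside $I_1$. Hence $\gn(R_c)\leq9$.

For the reverse inequality, identify the vertices with vectors in $\mathbb F_5^4$. Take
\[
o=(1,1,1,2),\quad u_1=(1,0,0,0),\quad v_1=(0,1,1,2),\quad w_1=(0,1,-1,0),\quad w_1'=(0,1,1,-1),
\]
and obtain $I_2$ and $I_3$ from $I_1$ by shifting the first three coordinates cyclically. None of these vectors is orthogonal to itself. The vectors in each $I_i$ are pairwise orthogonal, so $o=u_i+v_i$ is orthogonal to $w_i$ and $w_i'$. For $i\neq j$ we have $u_i\cdot u_j=0$ and $v_i\cdot v_j=1+4=0$. Thus non-adjacent vertices are orthogonal.

Let the players assume that their values $a_z\in\mathbb F_5$ satisfy $\sum_z a_zz=0$. Taking the inner product with a vertex $y$ gives
\[
a_y=-(y\cdot y)^{-1}\sum_{z\in\Gamma(y)}(y\cdot z)\,a_z,
\]
and $y$ uses the right side as its guess. The assumption consists of four linear equations in $13$ unknowns, so at least $5^9$ assignments are winning. Playing coordinatewise on the alphabet $\mathbb F_5^k$ gives $\gn(R_c,5^k)\geq9$ for all $k$, and so $\gn(R_c)\geq9$.
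\end{proof}

\section{Open Problems}\label{Sec:Open}

The computations in \cite{BCDRV} also show that $\gn(R^-)<\ZY(R^-)$. Is there an undirected graph for which this stronger separation has a short proof? Our method would need a feasible function that satisfies every instance of \eqref{Eq:ZY}, and the one constructed above does not.

We have not determined $\gn(J)$, and we do not claim that the constant $1/15$ in Theorem~\ref{Thm:J} is best possible. What is the exact value?

\end{document}
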